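# Blind Deconvolution of Locally Generated Images under Non-Invertible Blur: A Dimension–Bandwidth Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

A threshold for exact blind deconvolution of images under non-invertible blur is presented. The image is a zero-mean random field with finite moments on the infinite pixel lattice. It is produced from i.i.d. latent variables by an arbitrary piecewise analytic rule of finite range, which allows occluding objects and convolutional generative networks. Let $\rho$ be the rank per pixel of the Jacobian of this rule, and let $\beta$ be the fraction of frequencies transmitted by a summable blurring kernel.

We prove that if $\rho<\beta$, the noise-free observation determines the image almost surely, whatever the shape of the passband. If neither the kernel nor the rule is known, the only ambiguity is an exchange of finite impulse response factors between the kernel and the image. It reduces to a shift and a sign when the distribution of the source is known. For semialgebraic rules the threshold is sharp: if $\rho>\beta$, the error of every estimator is bounded away from zero. These are identifiability results; no efficient algorithm or noise rate is claimed.

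## 1 Introduction

*Blind deconvolution* (BD) is the recovery of a scene from a blurred observation when the blur is unknown. Bronstein, Bronstein, Zibulevsky and Zeevi [6] approached it through sparsity. They showed that sources with an atom at zero make quasi maximum likelihood estimation super-efficient, and they treated other images by training a sparsifying transformation. They left nonlinear transformations to later work, and they assumed that the blur is at least approximately invertible.

Both restrictions matter in their applications. A telescope or a microscope has a cutoff frequency, so its blur has no inverse. Images depend nonlinearly on their parameters, because objects move, change shape and hide each other. This work addresses the question behind [6]: how parsimonious must a class of images be for blind deconvolution to be exactly solvable? For a wide class of nonlinear models, we answer it by comparing one number attached to the source with one number attached to the blur.

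### 1.1 Problem formulation

Pixels are indexed by $x\in\mathbb Z^d$, where $d=2$ for images. We observe one realization of

$$X=W*S, \tag{1}$$

where $S$ is a stationary *source* and $W\in\ell^1(\mathbb Z^d)$ is a real kernel. Write $\hat W(\xi)=\sum_xW_xe^{-ix\cdot\xi}$, and give the torus $\mathbb T^d$ total measure one. The *passband* and the *bandwidth* of $W$ are

$$A=\{\xi:\hat W(\xi)\ne0\},\qquad \beta=|A|. \tag{2}$$

The set $A$ is open and symmetric, and is otherwise arbitrary. The aim is to recover $S$, including its frequencies outside $A$, and to recover $W$ when it is unknown.

### 1.2 Previous work

Classical identifiability results in BD concern i.i.d. non-Gaussian sources and identify the kernel [9, 12, 16]. They do not restore frequencies that the kernel has removed. The exact recovery theory of Sun and Donoho [19] also assumes an i.i.d. source and an invertible kernel.

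Recovery beyond a known passband is studied in super-resolution. Donoho [11] assumes a bound on the uniform density of a spike train, and Candès and Fernandez-Granda [7] assume a minimum separation. Even an i.i.d. sparse source violates both conditions, since it contains arbitrarily large clusters. The principle that bandwidth should be compared with the number of parameters per unit length is due to Vetterli, Marziliano and Blu [20], who established it for particular signal families.

General source models are treated in compressed sensing, where the measurements are random or generic. Wu and Verdú [21] showed that the optimal measurement rate for an i.i.d. discrete-continuous source is its information dimension. Generative priors were studied in [3], and analytic models with random measurements in [1]. These arguments do not apply to a given convolution operator, which is neither random nor generic.

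To our knowledge, no dimension–bandwidth threshold was known for general nonlinear sources with dependent pixels, even for a known kernel.

Several ideas in the proofs are borrowed. A zero–one law is combined with a dimension count, as in the analysis of erasure codes in [15]. Entropy is accumulated scale by scale, as in [13]. The use of Runge's theorem in Section 4.3 follows the treatment of finitely valued processes by Borichev, Sodin and Weiss [5], which goes back to Szegő and Helson. Polyspectra are used as in [12, 16], and the volume estimate in Appendix A.3 is in the style of [22].

Section 2 defines the model and states the results. The linearized problem is solved in Section 3 and the nonlinear problem in Section 4. Section 5 identifies the kernel, and Section 6 proves the converse. Three longer derivations are given in Appendix A.

## 2 Local sources and the threshold

### 2.1 The source model

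Let $Z_x\in\mathbb R^r$ be i.i.d. *latent variables* with a probability density. A *local source* is a field

$$S_x=\Psi\big((Z_{x+y})_{\|y\|_\infty\le R}\big), \tag{3}$$

where $\Psi$ is real analytic on an open set whose complement has measure zero, and $S_0$ has zero mean and finite moments of all orders. The rule $\Psi$ need not be continuous or injective. The source is *semialgebraic* if the graph of $\Psi$ is described by finitely many polynomial equations and inequalities. Such a rule automatically has the required analyticity [4].

For a finite set $B$, let $S_B$ be the patch $(S_x)_{x\in B}$, and let $\mathcal E_B\subset\mathbb R^B$ be the range of the Jacobian $\partial S_B/\partial Z$. The *dimension* of the source is

$$\rho=\inf_{B\text{ a cube}}\frac{\mathbb E\dim\mathcal E_B}{|B|}. \tag{4}$$

The model includes the following examples, after subtraction of the mean.

- For the Gauss–Bernoulli source of [6], $\rho$ is the probability that a pixel is nonzero.
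- Suppose that each pixel anchors, with probability $\lambda$, an object of bounded size with $q$ continuous parameters, such as subpixel position, shape and brightness. The objects occlude each other in random order and are rendered by a piecewise analytic rule. Then $\rho\le\lambda q$.
- A convolutional network of stride one, with ReLU or tanh activations and Gaussian input, produces a local source. With ReLU activations it is semialgebraic.

### 2.2 Known kernel

**Theorem 1** *Let $S$ be a local source of dimension $\rho$, and let $W$ be a summable kernel of bandwidth $\beta$.*

1. *If $\rho<\beta$, then $S$ is almost surely equal to a measurable function of $X=W*S$.*
2. *If $S$ is semialgebraic and $\beta\le\beta_0<\rho$, then $\mathbb E\,(S_0-\mathbb E[S_0|X])^2\ge c$, where $c>0$ depends only on the source and on $\beta_0$.*

In the first case, $S_0$ can be approximated in mean square by Lipschitz functions of finitely many pixels of $X$. Hence any prescribed accuracy is attained by a finite-window estimator, also under arbitrary additive noise of sufficiently small power.

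### 2.3 Unknown kernel and unknown model

If $P$ is a finite impulse response (FIR) kernel, then $P*S$ is again a local source, and $(W*P)*S=W*(P*S)$. No method can resolve this ambiguity without further information. We show that it is the only one.

Let $\mathbb H_k=\{\xi\in(\mathbb T^d)^k:\xi_1+\dots+\xi_k=0\}$. The *polyspectrum* of order $k$ is

$$C_k(\xi)=\sum_{x_1,\dots,x_{k-1}}\operatorname{cum}(S_{x_1},\dots,S_{x_{k-1}},S_0)\,e^{-i\sum_{j<k}x_j\cdot\xi_j}. \tag{5}$$

It is a trigonometric polynomial on $\mathbb H_k$, since the source has finite range. Divisibility of trigonometric polynomials is understood in the ring of Laurent polynomials.

We call $S$ *primitive* if no FIR kernel $P$ with at least two nonzero taps has the property that $\hat P(\xi_1)$ divides $C_k$ for all $k\ge3$. Thus the higher-order statistics of a primitive source contain no blur of their own. A non-Gaussian i.i.d. source, whose polyspectra are constants, is the simplest example.

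**Theorem 2** *Let $S\ne0$ and $S'$ be local sources, possibly with different rules, whose latent fields are jointly stationary. Let $W,W'$ be summable kernels such that $W*S=W'*S'$ almost surely, and assume that $\rho(S)<\beta(W)$. Then there are nonrandom, nonzero, coprime FIR kernels $P,P'$ such that*

$$W*P'=W'*P,\qquad P*S=P'*S'\quad\text{almost surely}. \tag{6}$$

*If $S$ and $S'$ are both primitive, or have the same distribution, then*

$$W_x=c\,W'_{x-n},\qquad S'_x=c\,S_{x-n} \tag{7}$$

*for some $c\ne0$ and $n\in\mathbb Z^d$. If they have the same distribution, then $c=\pm1$.*

Theorem 2 gives recovery from a single observation. The field $X$ is ergodic, so almost every realization determines its distribution. Choose any pair $(W',S')$ that reproduces this distribution, with $S'$ primitive, and output $W'$ and the conditional mean of $S'$ given the observation. To analyze this rule, couple the two latent fields conditionally independently over $X$. If the true source is primitive and $\rho<\beta$, Theorems 1 and 2 show that the output is exact up to shift and scale. If the distribution of the source is known, as in the idealized training setting of [6], primitivity is not needed.

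## 3 The linearized problem

### 3.1 Dimension per pixel

A random closed subspace of $\ell^2(\mathbb Z^d;\mathbb R^m)$, or a random operator with uniformly bounded norm, is *stationary* if it is measurable and shifts together with the underlying fields. For a stationary operator, put $\tau(\mathcal A)=\mathbb E\operatorname{tr}\mathcal A(0,0)$. The von Neumann dimension $\operatorname{Dim}\mathcal H$ of a stationary subspace is the value of $\tau$ on its orthogonal projection. We use two standard properties [17].

**(D1)** If $\mathcal H\subset\mathcal H'$, then $\operatorname{Dim}\mathcal H\le\operatorname{Dim}\mathcal H'$, with equality only if $\mathcal H=\mathcal H'$ almost surely. The dimension is continuous along monotone sequences.

**(D2)** For a stationary operator $\mathcal A$,
$$\operatorname{Dim}\mathcal H=\operatorname{Dim}(\mathcal H\cap\ker\mathcal A)+\operatorname{Dim}\overline{\mathcal A\mathcal H}.$$

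The second follows from the polar decomposition and the identity $\tau(\mathcal A^*\mathcal A)=\tau(\mathcal A\mathcal A^*)$. It gives the usual inequalities for sums and intersections of subspaces.

The columns of $\partial S/\partial Z$ have finite support. Their closed span $\mathcal E\subset\ell^2$ is the *tangent space* of the source. Its restriction to $B$ is $\mathcal E_B$.

**Proposition 1** *We have $\operatorname{Dim}\mathcal E=\rho$, and almost surely $\mathcal E=\{f\in\ell^2:f_B\in\mathcal E_B\text{ for every cube }B\}$.*

**Proof:** Denote the last space by $\mathcal E^\sharp$, so that $\mathcal E\subset\mathcal E^\sharp$. The compression of its projection to $B$ is a positive contraction with range in $\mathcal E_B$. Hence $|B|\operatorname{Dim}\mathcal E^\sharp\le\mathbb E\dim\mathcal E_B$, and $\operatorname{Dim}\mathcal E^\sharp\le\rho$.

If $B$ has side $n$, the columns supported in $B$ span a subspace of $\mathcal E$ of dimension at least $\dim\mathcal E_B-O(n^{d-1})$. Hence $\operatorname{Dim}\mathcal E\ge\rho$, and (D1) completes the proof. ∎

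### 3.2 Band-limited interpolation

The next proposition replaces the randomness of the measurements in compressed sensing.

**Proposition 2** *Let $A\subset\mathbb T^d$ be open and symmetric. Let $V_x\subset\mathbb R^m$ be a stationary field of linear subspaces, each determined by an i.i.d. field within a fixed distance of $x$. Assume that $\mathbb E\dim V_0<m|A|$. Then there is a nonrandom $T\in\mathbb R^m\setminus\{0\}$ such that, almost surely, for every $y$ there is a sequence $u:\mathbb Z^d\to\mathbb R^m$ with*

$$\hat u\in C_c^\infty(A),\qquad u_y=T,\qquad u_x\perp V_x\quad(x\ne y). \tag{8}$$

**Proof:** Let $K_j$ be a symmetric compact exhaustion of $A$. For a finite set $\Lambda\ni0$, consider all $u\in\ell^2$ such that $\hat u$ is supported in some $K_j$ and $u_x\perp V_x$ for $x\notin\Lambda$. Their values $u_0$ form a measurable random subspace $U_\Lambda\subset\mathbb R^m$, which depends only on $(V_x)_{x\notin\Lambda}$.

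Given such a $u$, choose a real sequence $\chi$ with $\chi_0=1$ and with $\hat\chi$ smooth and supported sufficiently near the origin. Put

$$\tilde u_x=u_x\,\chi_x\prod_{y\in\Lambda\setminus\{0\}}\frac{|x-y|^2}{|y|^2}.$$

Multiplication by a polynomial does not enlarge the spectrum, so the Fourier transform of $\tilde u$ belongs to $C_c^\infty(A)$. Moreover, $\tilde u_0=u_0$, and $\tilde u_x\perp V_x$ for all $x\ne0$. Thus $U_\Lambda=U_{\{0\}}$ for every $\Lambda$. By Kolmogorov's zero–one law, this subspace is almost surely constant.

The sequences with spectrum in $K_j$ form a space of dimension $m|K_j|$. Those orthogonal to $V_x$ at every $x$ form a space of codimension $\mathbb E\dim V_0$. For large $j$ the intersection has positive dimension, so $U_{\{0\}}\ne\{0\}$. Take any nonzero $T$ in it. Stationarity gives (8) for every $y$. ∎

Call a sequence $F$ *invisible* if it has polynomial growth and $\sum_xg_xF_x=0$ whenever $\hat g\in C_c^\infty(A)$. Every $f\in\ell^2$ with $W*f=0$ is invisible.

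The same holds for almost every realization of a stationary square-integrable field $D$ with $W*D=0$. Indeed, polynomial growth follows from the Borel–Cantelli lemma. The spectral measure of $D$ vanishes on $A$, so each of the sums is almost surely zero, and it suffices to test a countable dense set of $g$.

In what follows, the patch $F_{x+B}$ is regarded as an element of $\mathbb R^B$.

**Proposition 3** *Let $F$ be invisible, and let $u:\mathbb Z^d\to\mathbb R^B$ have $\hat u\in C_c^\infty(A)$. If $\langle u_x,F_{x+B}\rangle=0$ for all $x\ne y$ in the half-space $\{x_i\le y_i\}$, then $\langle u_y,F_{y+B}\rangle=0$.*

**Proof:** The numbers $c_n=\sum_{x:\,x_i=n}\langle u_x,F_{x+B}\rangle$ are summable and vanish for $n<y_i$. For small real $t$, the spectrum of $e^{itx_i}u_x$ is still compact in $A$, so $\sum_nc_ne^{int}=0$. A power series that is continuous on the closed disc and vanishes on a boundary arc is zero. Hence $\langle u_y,F_{y+B}\rangle=c_{y_i}=0$. ∎

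### 3.3 The blur on the tangent space

**Proposition 4** *If $\rho<\beta$, then almost surely:*

1. *Convolution with $W$ is injective on $\mathcal E$.*
2. *Every finitely supported $f$ with $W*f\in\overline{W*\mathcal E}$ belongs to $\mathcal E$.*

**Proof:** Choose a cube $B$ with $\mathbb E\dim\mathcal E_B<\beta|B|$, and apply Proposition 2 to $V_x=\mathcal E_{x+B}$. If $f\in\mathcal E$ and $W*f=0$, Proposition 3 gives $\langle T,f_{y+B}\rangle=0$ for every $y$. The product of $\hat f$ and a nonzero trigonometric polynomial therefore vanishes, and $f=0$.

For the second part, let $\Xi$ be an independent Bernoulli set of pixels, of positive density less than $\beta-\rho$. Adding independent Gaussian variables to $S$ on $\Xi$ gives a local source. Its tangent space $\mathcal E^+=\overline{\mathcal E+\ell^2(\Xi)}$ has dimension less than $\beta$, so $W$ is injective on $\mathcal E^+$. Put

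$$\mathcal H=\{f\in\mathcal E^+:W*f\in\overline{W*\mathcal E}\}\supset\mathcal E.$$

By (D2), $\operatorname{Dim}\mathcal H=\operatorname{Dim}\overline{W*\mathcal E}=\operatorname{Dim}\mathcal E$, so $\mathcal H=\mathcal E$. This proves the claim for all $f$ supported in $\Xi$. Since $\Xi$ is independent of $\mathcal E$ and contains any given finite set with positive probability, it holds for all finitely supported $f$. ∎

## 4 The nonlinear problem

Injectivity on tangent spaces does not exclude two distant images with the same observation. This section proves the following global statement.

**Proposition 5** *Let $S,S'$ be local sources with jointly stationary latent fields. If $W*S=W*S'$ and $\rho(S)<\beta(W)$, then $S=S'$ almost surely.*

The first part of Theorem 1 follows by taking two copies of the latent field that are conditionally independent given $X$.

Throughout the section, $D=S-S'$, and primes mark objects associated with $S'$.

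### 4.1 Linearizing a pair of sources

Fix a cube $B$. The map from the latent variables to $S_B$ is analytic, with locally constant rank, on an open set of full measure. By the constant rank theorem, this set is covered by countably many open *charts*. On each chart, $S_B$ lies on an analytic graph

$$M=\gamma(O),\qquad O\subset\mathbb R^I\text{ an open ball},\quad I\subset B,\quad \gamma(a)_I=a, \tag{9}$$

and $\mathcal E_B$ is the tangent space of $M$ at $S_B$. If $I$ is empty, $M$ is a point. We choose charts for both sources and all cubes, consistently with translations.

Let $\mathcal F$ be the smallest class of functions of $(s,s')$ that contains all the functions $s_j-\gamma_j(s_I)$ and $s'_j-\gamma'_j(s'_{I'})$, and is closed under sums, differences, products and partial derivatives. It is countable. Each member depends on finitely many variables and is analytic on an open domain. A *relation* is a member of $\mathcal F$ that is defined and equal to zero at the realized pair $(S,S')$. Define

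$$\mathcal T=\big\{(f,f')\in\ell^2\times\ell^2:\ W*f=W*f',\ \ \nabla q(S,S')\cdot(f,f')=0\text{ for every relation }q\big\}. \tag{10}$$

This subspace is stationary, and $\mathcal T\subset\mathcal E\times\mathcal E'$ by Proposition 1.

**Proposition 6** *$\operatorname{Dim}\mathcal T\ge\max(\rho,\rho')$.*

**Proof:** See Appendix A.1.

**Proposition 7** *Almost surely, $\mathcal E=\mathcal E'$ and $\mathcal T=\{(f,f):f\in\mathcal E\}$.*

**Proof:** By the first part of Proposition 4, the map $(f,f')\mapsto f'$ is injective on $\mathcal T$. Since $\operatorname{Dim}\mathcal T\ge\rho'$, its range is dense in $\mathcal E'$. Hence $W*\mathcal E'\subset\overline{W*\mathcal E}$. The second part of Proposition 4, applied to the columns of $\partial S'/\partial Z'$, gives $\mathcal E'\subset\mathcal E$.

If $(f,f')\in\mathcal T$, then $f-f'$ lies in $\mathcal E$ and is annihilated by $W$, so $f=f'$. Thus

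$$\mathcal T\subset\{(f,f):f\in\mathcal E'\}\subset\{(f,f):f\in\mathcal E\}.$$

The last space has dimension $\rho\le\operatorname{Dim}\mathcal T$, so all three coincide. ∎

### 4.2 The patch manifolds are translates of each other

For a graph $M$ as in (9), let $\operatorname{lin}M$ be the space of vectors tangent to $M$ at every point. On the corresponding chart, $\operatorname{lin}M\subset\mathcal E_B$.

**Proposition 8** *Fix a compact subset of a chart of $S_B$, with graph $M$, and a compact subset of a chart of $S'_B$, with graph $M'$. There is a nonrandom finite family of cosets of $\operatorname{lin}M$ such that, almost surely on the event that the latent variables fall in these subsets, $D_B$ belongs to one of the cosets.*

**Proof:** By Proposition 7, we may assume that $\dim M=\dim M'$. For $i\in I$, consider the vector field

$$\partial_i=\sum_{j\in B}\frac{\partial\gamma_j}{\partial a_i}(s_I)\Big(\frac{\partial}{\partial s_j}+\frac{\partial}{\partial s'_j}\Big).$$

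Its value at the realized pair is the restriction to $B$ of an element of $\mathcal T$, by Proposition 7. Therefore, if $q$ is a relation in the variables of $B$, so is $\partial_iq$. By iteration, all derivatives of $a\mapsto q(\gamma(a),\gamma(a)-D_B)$ vanish at $a=S_I$.

Apply this to the components of $q'(s')=s'-\gamma'(s'_{I'})$, whose zero set is $M'$. By analyticity, the vector $v=D_B$ satisfies

$$q'(\gamma(a)-v)=0\quad\text{for all }a\text{ near some point }a_v. \tag{11}$$

Here $a_v$ lies in a fixed compact subset of $O$, and $\gamma(a_v)-v$ lies in a fixed compact subset of $M'$.

Suppose that infinitely many vectors $v_n$ with these properties are distinct modulo $\operatorname{lin}M$. Passing to a subsequence, we have $v_n\to v$, $a_{v_n}\to a_*$ and $v_n-v\notin\operatorname{lin}M$. By analytic continuation, (11) holds on one ball around $a_*$ for all $v_n$ with large $n$. It therefore holds there for $v$ as well.

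Write $v_n-v=l_n+w_n$, with $l_n\in\operatorname{lin}M$ and $0\ne w_n\perp\operatorname{lin}M$. Since $\gamma(a)-l_n=\gamma(a-(l_n)_I)$, on a smaller ball we have

$$q'(\gamma(a)-v-w_n)=q'(\gamma(a)-v)=0.$$

Let $w$ be a limit point of $w_n/|w_n|$. It is tangent to $M'$ at $\gamma(a)-v$. Since the dimensions agree, it is tangent to $M$ at $\gamma(a)$. This holds for all $a$ in the smaller ball, and hence for all $a\in O$ by analyticity. So the unit vector $w$ both belongs to $\operatorname{lin}M$ and is orthogonal to it, a contradiction. ∎

### 4.3 Removing the translations

The remaining ambiguity is discrete. We exclude it using a form of Pinsker's theorem that the remote past of a finitely valued field is independent of every i.i.d. field (cf. [10, 14]).

**Proposition 9** *Let $\ell$ be a finitely valued field, jointly stationary with a local source $S$. For each coordinate direction $i$, every $S_y$ is independent of $\mathcal P_i=\bigcap_n\sigma(\ell_x:x_i<-n)$.*

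**Proof:** See Appendix A.2.

**Proof of Proposition 5:** Choose a symmetric open set $A_1$ and an open ball $A_0$ centered at the origin such that $|A_1|>\rho$ and $A_1+A_0+A_0\subset A$. Choose a cube $B$ with $\mathbb E\dim\mathcal E_B<|A_1||B|$.

For each source, choose finitely many compact subsets of charts that cover its latent variables except on an event of probability less than $|A_0|$. Call $x$ *regular* if the latent variables of both patches at $x+B$ are covered. At a regular $x$, let the label $\ell_x$ record the first covering subset for each source, and the coset $D_{x+B}+\operatorname{lin}M$. Give all other pixels one additional label. By Proposition 8, $\ell$ is finitely valued.

We apply Proposition 2 three times. With band $A_1$ and $V_x=\mathcal E_{x+B}$, it gives $T$ and, for each $y$, a sequence $u$ as in (8). With band $A_0$ and $m=1$, it gives scalar sequences $\chi$ and $\chi'$ that equal one at $y$ and vanish at all other uncovered pixels of $S$ and $S'$, respectively. The product $w=\chi\chi'u$ satisfies $\hat w\in C_c^\infty(A)$ and $w_y=T$. For $x\ne y$, the vector $w_x$ is orthogonal to $\mathcal E_{x+B}$, and it is zero unless $x$ is regular. Put

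$$\Theta_y=\langle T,D_{y+B}\rangle. \tag{12}$$

*Step 1: $\Theta_y$ is a function of the labels in the half-space $\{x_i\le y_i\}$.* Take a second copy of the whole system, conditionally independent of the first given these labels, and let $\tilde D$ be its difference field. The sequence $F=D-\tilde D$ is invisible. At every regular $x$ in the half-space, $F_{x+B}\in\operatorname{lin}M\subset\mathcal E_{x+B}$. Proposition 3, applied to $w$, gives $\Theta_y=\tilde\Theta_y$ almost surely, which proves the claim.

*Step 2: $\Theta$ has no remote past.* By Step 1, the space

$$\mathcal N_i=\bigcap_n\overline{\operatorname{span}}\{\Theta_x:x_i<-n\}$$

consists of $\mathcal P_i$-measurable variables. By Proposition 9 and the zero mean assumption, it is orthogonal to every $S_x$ and $S'_x$, and hence to every $\Theta_x$. Thus $\mathcal N_i=\{0\}$ for each $i$.

*Step 3: $\Theta=0$.* The spectral measure $\mu$ of $\Theta$ vanishes on $A$, and so on a product $I_1\times I'$, where $I_1$ is an open arc and $I'$ is a product of open arcs. Identify $\Theta_x$ with $e^{ix\cdot\xi}\in L^2(\mu)$, and write $\xi=(\xi_1,\xi')$.

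The closed span of the exponentials with $x_1<-n$ is invariant under multiplication by bounded functions of $\xi'$. By Runge's theorem, the constant $1$ is a uniform limit on the arc $\mathbb T\setminus I_1$ of combinations of $e^{ik\xi_1}$ with $k<-n$. Hence $1_{I'}(\xi')\in\mathcal N_1$, which means that $\mu(\mathbb T\times I')=0$. Repeating this argument in the other coordinate directions gives $\mu=0$.

By (12), the spectral measure of $D$ is now carried by the zero set of a nonzero trigonometric polynomial. It is also absolutely continuous, being at most twice the sum of the spectral measures of $S$ and $S'$. Therefore $D=0$. ∎

## 5 Identification of the kernel

We prove Theorem 2. The equality $W*S=W'*S'$ gives

$$C_k(\xi)\prod_{j=1}^k\hat W(\xi_j)=C'_k(\xi)\prod_{j=1}^k\hat W'(\xi_j),\qquad\xi\in\mathbb H_k. \tag{13}$$

For $k=2$, this shows that the two passbands coincide outside the zero set of a nonzero trigonometric polynomial. Their intersection $A_0$ is open, is dense in each of them, and has measure $\beta$. On $A_0$, put $G=\hat W/\hat W'$.

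Since $\rho<1$, some patch $S_B$ lies in a Lebesgue null set with positive probability. Its covariance is nonsingular, because $C_2>0$ almost everywhere. Hence it is not Gaussian. By Marcinkiewicz's theorem [18], a random variable with all moments and only finitely many nonzero cumulants is Gaussian. It follows that $C_k\ne0$ for infinitely many $k$.

Choose $l\ge2$ such that the $l$-fold sum of $A_0$ is $\mathbb T^d$, and then choose $k\ge3l$ with $C_k\ne0$. By (13), the rational function $\mathcal R=C'_k/C_k$ is nonzero, and

$$\mathcal R(\xi)=\prod_jG(\xi_j)\quad\text{almost everywhere on }\mathbb H_k\cap A_0^k. \tag{14}$$

### 5.1 Factorization of the polyspectral ratio

**Proposition 10** *There are rational functions $G_1,\dots,G_k$ on $\mathbb T^d$ such that $\mathcal R(\xi)=\prod_jG_j(\xi_j)$.*

**Proof:** For a coordinate direction $a$, let $\partial_a^{ij}=\partial/\partial\xi_{i,a}-\partial/\partial\xi_{j,a}$. Let $\partial$ and $\partial'$ be two such derivatives with disjoint index pairs. For small displacements $h,h'$ in their directions, (14) gives

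$$\mathcal R(\xi+h+h')\,\mathcal R(\xi)=\mathcal R(\xi+h)\,\mathcal R(\xi+h')$$

on a nonempty open set. Hence the rational function $\partial\partial'\log\mathcal R$ is identically zero.

Let $p$ be an irreducible factor of the numerator or the denominator of $\mathcal R$, written in lowest terms. The absence of a double pole along $p=0$ implies that $p$ divides $\partial p\cdot\partial'p$. It therefore divides one of the two factors.

Write $i\sim j$ if $p$ divides $\partial_a^{ij}p$ for every $a$. This is an equivalence relation, and of any two disjoint pairs of indices, at least one is an equivalent pair. Since $k\ge4$, all indices except possibly one, say $j$, are equivalent.

Differentiation does not enlarge the Newton polytope, so $p\mid\partial p$ means that $\partial p$ is a constant multiple of $p$. This holds for every direction tangent to the subtorus $\{\xi_j=0\}$ of $\mathbb H_k$. Thus $p$ is a monomial times a polynomial in $\xi_j$ alone. Monomials also have the required product form. ∎

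### 5.2 The two kernels differ by a rational factor

Remove from $A_0$ the zeros of the numerators and denominators of the $G_j$. The remaining open set $A_1$ has full measure in $A_0$, so its $l$-fold sum is still $\mathbb T^d$. The functions $g_j=G/G_j$ are continuous and nonzero on $A_1$, and $\prod_jg_j(\xi_j)=1$ on $\mathbb H_k\cap A_1^k$.

Let $I$ be a set of indices with $l\le|I|\le k-l$. The remaining frequencies can be chosen to have any prescribed sum. Hence $\prod_{j\in I}g_j(\xi_j)$ depends only on $s=\sum_{j\in I}\xi_j$, and defines a continuous nonzero function $\chi_I(s)$ on all of $\mathbb T^d$. For disjoint sets $I,I'$ of size $l$,

$$\chi_I(s)\,\chi_{I'}(s')=\chi_{I\cup I'}(s+s').$$

Setting $s=0$ and then $s'=0$ shows that the three functions are proportional, and that $\chi_I/\chi_I(0)$ is a character. For $j\notin I$, we obtain

$$G(\xi)=G_j(\xi)\,\frac{\chi_{I\cup\{j\}}(0)}{\chi_I(-\xi)}=c\,e^{-in\cdot\xi}\,G_j(\xi),\qquad\xi\in A_1, \tag{15}$$

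with $n\in\mathbb Z^d$. So $G$ is rational. Since $G(-\xi)=\overline{G(\xi)}$, it equals $\hat P/\hat P'$ for coprime real FIR kernels. By continuity, $W*P'=W'*P$.

### 5.3 Completion of the proof

It follows that

$$W'*(P*S-P'*S')=P'*(W*S-W'*S')=0.$$

Both $P*S$ and $P'*S'$ are local sources. The tangent space of the first is $\overline{P*\mathcal E}$, so its dimension is at most $\rho<\beta(W')$. Proposition 5 gives $P*S=P'*S'$, which proves (6).

If the sources have the same distribution, then $\mathcal R=1$, and we may take all $G_j=1$. Then (15) gives (7), and (13) with $k=2$ gives $|c|=1$.

If both sources are primitive, we use the consequence

$$C_k\prod_j\hat P(\xi_j)=C'_k\prod_j\hat P'(\xi_j)$$

of (6). For $k\ge3$, any two of the $\xi_j$ are independent coordinates on $\mathbb H_k$, so $\hat P'(\xi_1)$ is coprime to every $\hat P(\xi_j)$. It therefore divides $C_k$ for all $k\ge3$, and $P'$ has a single tap. The same argument applies to $P$. This proves Theorem 2. ∎

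## 6 Sources above the threshold

A dimension count alone does not prove the converse, since an estimator may be arbitrarily sensitive to its input. We need a bound that is independent of this sensitivity.

**Proposition 11** *Let $S$ be semialgebraic, and let $0<\beta_1<\rho$. There are $c>0$ and an integer $n_0$ with the following property. For every sufficiently large cube $\Lambda$ with side divisible by $n_0$, every matrix $L$ with $\lfloor\beta_1|\Lambda|\rfloor$ rows, and every Lipschitz map $\Gamma$,*

$$\mathbb E\|S_\Lambda-\Gamma(LS_\Lambda)\|^2\ge c\,|\Lambda|. \tag{16}$$

*Neither $c$ nor the required size of $\Lambda$ depends on $L$ or $\Gamma$.*

**Proof:** See Appendix A.3.

**Proof of the second part of Theorem 1:** Take $\beta_0<\beta_1<\rho$ and $\theta>0$. Let $L_\theta$ be the circulant matrix on $\Lambda$ whose eigenvalues are the values of $\hat W\,1_{\{|\hat W|\ge\theta\}}$ at the discrete Fourier frequencies. The set $\{|\hat W|\ge\theta\}$ is closed and has measure at most $\beta_0$. Hence $L_\theta$ has rank at most $\beta_1|\Lambda|$ for large $\Lambda$. Since $W$ is summable, boundary effects are negligible, and

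$$\mathbb E\|X_\Lambda-L_\theta S_\Lambda\|^2\le(\theta^2\,\mathbb ES_0^2+o(1))\,|\Lambda|.$$

Let $g$ be a bounded Lipschitz function of finitely many pixels. Apply it to $L_\theta S_\Lambda$ at every position where its window fits, and estimate the other pixels by zero. Letting $\Lambda$ grow and then $\theta\to0$ in (16), we get $\mathbb E(S_0-g(X))^2\ge c$. Such functions are dense among the square-integrable functions of $X$. ∎

## 7 Conclusion

We have shown that a locally generated image survives a non-invertible blur whenever its dimension per pixel is smaller than the bandwidth. This requires neither a linear sparse representation, nor independent pixels, nor separation between objects. Not knowing the kernel and the model does not change the condition; it introduces only an exchange of FIR factors. For semialgebraic models, the opposite strict inequality makes recovery impossible even when both are known.

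The results concern an infinite image, and exact recovery is obtained only without noise. The zero–one law in Proposition 2 gives no bound on the window size or the noise level needed for a given accuracy. Such bounds, efficient algorithms, the case $\rho=\beta$, and the converse for analytic rules that are not semialgebraic are not settled here.

## A Proofs and derivations

### A.1 Proof of Proposition 6

Let $Y=(S,S')$. Fix an integer $b\ge2$, and put $\delta=b^{-j}$ and $Y^j=\delta\lfloor Y/\delta\rfloor$. The quantized field has a finite entropy rate $h_j=\lim H(Y^j_\Lambda)/|\Lambda|$, where $\Lambda$ runs over cubes. We bound the growth of $h_j$ from both sides.

*Lower bound.* Let $B$ be a cube of side $n$. Its translates by $(n+2R)\mathbb Z^d$ carry independent patches of $S$, so $h_j\ge H(S_B^j)/(n+2R)^d$.

Let $I\subset B$ be the first set, in a fixed order, whose rows form a basis of the row space of $\partial S_B/\partial Z$. Conditionally on $I$, the vector $S_I$ is the image of an absolutely continuous distribution under a submersion, so it has a density. By Lebesgue's differentiation theorem, the conditional probability of the $\delta$-cell containing $S_I$ is almost surely $O(\delta^{|I|})$. Fatou's lemma gives

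$$\liminf_j\frac{H(S^j_B)}{j\log b}\ge\liminf_j\frac{H(S^j_I\,|\,I)}{j\log b}\ge\mathbb E|I|\ge\rho\,n^d.$$

Let $n\to\infty$, and argue in the same way for $S'$. We obtain

$$\limsup_j\,(h_{j+1}-h_j)\ge\max(\rho,\rho')\log b. \tag{17}$$

*Upper bound.* Fix $\eta>0$. Take functions $q_1,\dots,q_p\in\mathcal F$ and a compact subset of the domain of each. Let $e_{l,x}$ be the indicator that the shifted field $Y_{x+\cdot}$ lies in the $l$-th compact set and that $q_l$ vanishes there. Define a bounded stationary operator by

$$\big(\mathcal A(f,f')\big)_x=\Big((W*(f-f'))_x,\ \ \big(e_{l,x}\nabla q_l(Y_{x+\cdot})\cdot(f,f')_{x+\cdot}\big)_{l\le p}\Big).$$

As the functions and the compact sets exhaust all possibilities, $\ker\mathcal A$ decreases to $\mathcal T$. By (D1), we may fix them so that $\operatorname{Dim}\ker\mathcal A\le\operatorname{Dim}\mathcal T+\eta$. Constants below depend on this choice, but not on $b$, $j$ or $\Lambda$.

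For large $j$, define $\mathcal A_j$ by evaluating the gradients at $Y^j$, and by replacing $W$ with an FIR kernel $W_j$ such that $\|W-W_j\|_1\le\delta/b$. Then $\|\mathcal A_j-\mathcal A\|\to0$ uniformly. Let $\mathcal A_{j,\Lambda}$ be the finite matrix formed by the rows with $x\in\Lambda$ that involve only pixels of $\Lambda$. It is measurable with respect to the $\sigma$-field $\mathcal G$ generated by $Y^j_\Lambda$ and the $p|\Lambda|$ indicators $e_{l,x}$ with $x\in\Lambda$.

Let $U$ be an independent field with i.i.d. coordinates uniform on $[0,1]$, and put

$$\Delta=(Y^{j+1}-Y^j)/\delta+U/b.$$

Its coordinates lie in $[0,1]$ and differ from those of $(Y-Y^j)/\delta$ by at most $1/b$.

When $e_{l,x}=1$, Taylor's formula and the equation $q_l(Y)=0$ give, with shifts omitted,

$$\nabla q_l(Y^j)\cdot\Delta=-q_l(Y^j)/\delta+O(1/b).$$

In the convolution rows, $W_j*D=(W_j-W)*D$ has root mean square $O(\delta/b)$. These rows, applied to $\Delta$, therefore equal $-W_j*(S^j-S'^j)/\delta$ up to a root mean square error $O(1/b)$. Thus there is a $\mathcal G$-measurable vector $t$ such that

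$$\mathbb E\|\mathcal A_{j,\Lambda}\Delta_\Lambda-t\|^2\le C|\Lambda|/b^2.$$

Put $\varphi(v)=\|v\|^2+b^2\|\mathcal A_{j,\Lambda}v-t\|^2$. By Gibbs' inequality, the conditional differential entropy satisfies

$$h(\Delta_\Lambda|\mathcal G)\le\mathbb E\varphi(\Delta_\Lambda)+\mathbb E\log\int e^{-\varphi}\le C|\Lambda|-\tfrac12\,\mathbb E\log\det(\mathrm{Id}+b^2\mathcal A_{j,\Lambda}^T\mathcal A_{j,\Lambda}).$$

Also, $H(Y_\Lambda^{j+1}|\mathcal G)=h(\Delta_\Lambda|\mathcal G)+2|\Lambda|\log b$, and the indicators have entropy at most $p|\Lambda|\log2$. Hence

$$H(Y_\Lambda^{j+1})-H(Y_\Lambda^j)\le C|\Lambda|-\tfrac12\,\mathbb E\log\det(b^{-2}\mathrm{Id}+\mathcal A_{j,\Lambda}^T\mathcal A_{j,\Lambda}).$$

The operator $\mathcal A_j$ has finite range. Away from the boundary, the diagonal entries of each power of $\mathcal A_{j,\Lambda}^T\mathcal A_{j,\Lambda}$ therefore agree with those of the same power of $\mathcal A_j^*\mathcal A_j$. Approximate the logarithm by polynomials, let $\Lambda$ grow, and then let $j\to\infty$. This gives

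$$\limsup_j\,(h_{j+1}-h_j)\le C-\tfrac12\,\tau\big(\log(b^{-2}\mathrm{Id}+\mathcal A^*\mathcal A)\big). \tag{18}$$

Divide by $\log b$ and let $b\to\infty$. By the spectral theorem and bounded convergence, the right side tends to $\operatorname{Dim}\ker\mathcal A$. Comparison with (17) gives $\max(\rho,\rho')\le\operatorname{Dim}\mathcal T+\eta$, and $\eta$ was arbitrary. ∎

### A.2 Proof of Proposition 9

Fix a real number $t$, and put $g_x=1_{\{S_x\le t\}}$ and $k_x=(\ell_x,g_x)$. Order the lattice lexicographically, with the $i$-th coordinate leading. The entropy rate of a finitely valued stationary field is the conditional entropy of one value given its lexicographic past [10, 14]. Denote this rate for $k$ by $h$.

For $\Lambda=[0,n)^d$, the chain rule gives $H(k_\Lambda\,|\,k_x:x_i<0)\ge h|\Lambda|$. The mutual information therefore satisfies

$$\mathsf I(g_\Lambda;\mathcal P_i)\le H(k_\Lambda)-h|\Lambda|=o(|\Lambda|).$$

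On the other hand, the variables $g_x$ on the sublattice $(2R+1)\mathbb Z^d$ are independent, and $\mathcal P_i$ is shift invariant. Hence

$$\mathsf I(g_\Lambda;\mathcal P_i)\ge(2R+1)^{-d}\,|\Lambda|\,\mathsf I(g_0;\mathcal P_i).$$

It follows that $g_0$ is independent of $\mathcal P_i$ for every $t$. Thus $S_0$ is independent of $\mathcal P_i$, and by stationarity so is every $S_y$. ∎

### A.3 Proof of Proposition 11

*Reduction to independent blocks.* Let $Q$ be a cube of side $n_0$. Let $Q^1$ and $Q^2$ consist of its pixels at distance more than $R$ and $2R$, respectively, from its complement. Then $S_{Q^1}$ is a function of $Z_Q$, and $Z_{Q^2}$ affects only $S_{Q^1}$. For some $\kappa>0$ and large $n_0$, the expected rank of $\partial S_{Q^1}/\partial Z_{Q^2}$ exceeds $(\beta_1+3\kappa)|Q|$.

Almost every value of $Z_Q$ is interior to a closed box near which $S_{Q^1}$ is analytic and this rank is constant. In a small enough box, we can designate that many coordinates of $Z_{Q^2}$ as *free*, so that $S_{Q^1}$ is uniformly bi-Lipschitz in them when the other coordinates are fixed.

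Choose finitely many such boxes and a bound on the density of $Z_Q$. The *type* of a block is the first box containing $Z_Q$. If there is no such box, or if the density exceeds the bound, the block is *discarded* and has no free coordinates. The choices can be made so that the expected number of free coordinates exceeds $(\beta_1+2\kappa)|Q|$.

Tile $\Lambda$ by translates of $Q$, and put $N=|\Lambda|$. With probability tending to one, there are at least $(\beta_1+\kappa)N$ free coordinates. Fix a pattern of types with this property, and fix all latent variables outside the retained blocks. The remaining variables $y$ range over a product of boxes $\mathcal Q\subset\mathbb R^n$, where $n\le rN$.

Let $S^{\rm in}$ collect the pixels in the sets $Q^1$ of the retained blocks, and let $L^{\rm in}$ be the corresponding columns of $L$. Define

$$\Phi(y)=\big(L^{\rm in}S^{\rm in}(y),\ \text{the non-free coordinates of }y\big)\in\mathbb R^m.$$

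Then $k=n-m\ge\kappa N$, and $LS_\Lambda$ is a function of $\Phi(y)$. For $L$ in a dense set, the Jacobian $D\Phi$ has rank $m$ somewhere in $\mathcal Q$, for every such pattern. It suffices to treat these $L$, since the left side of (16) is continuous in $L$.

Let $\Omega\subset\mathcal Q$ be the set on which the estimation error is at most $\varepsilon\sqrt N$, where $\varepsilon<1$. By the bi-Lipschitz property, $\Omega$ meets every fiber of $\Phi$ in a set of diameter at most $C\varepsilon\sqrt N$. We will show that

$$\operatorname{vol}\Omega\le C^N\varepsilon^{\alpha k/2}. \tag{19}$$

Here and below, $\alpha>0$ and $C$ depend only on the source and the choices of blocks, boxes and density bound.

Let $J_I$ denote the $m\times m$ minor of $D\Phi$ with column set $I$. Let $J_*>0$ be the largest absolute value of any such minor on $\mathcal Q$, and fix a set $I$ that attains it.

*Small values of the Jacobian.* The map $\Phi$ is a sum, over the blocks, of linear images of $\psi(Z_Q)=(S_{Q^1},Z_Q)$. As a function of the variables of one block, $J_I$ therefore lies in the space spanned by $1$ and the minors of $D\psi$. This is a fixed finite-dimensional space of analytic functions. There is $\alpha\in(0,1]$ such that each of its nonzero elements satisfies

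$$\int|f|^{-\alpha}\le C\,(\max|f|)^{-\alpha}$$

on the box. Indeed, by compactness, every normalized $f$ has near each point a directional derivative of bounded order that is bounded away from zero. Along lines, we may then use van der Corput's estimate [8]: if $|f^{(j)}|\ge1$ on an interval, with $j\ge1$, then $|\{|f|\le t\}|\le C_jt^{1/j}$.

Integrate over one block at a time, replacing its variables by those of a maximum point of $|J_I|$. This gives $\int_{\mathcal Q}|J_I|^{-\alpha}\le C^NJ_*^{-\alpha}$, and hence

$$\operatorname{vol}\{|J_I|<\theta J_*\}\le C^N\theta^\alpha. \tag{20}$$

*Counting components.* The sets on which $s$ polynomials of degree at most $e$ in $v$ variables have prescribed signs have altogether at most $\sum_{j\le v}\binom sj4^je(2e-1)^{v-1}$ connected components [2]. Introduce the values of $\psi$ and $D\psi$ in each block as additional variables. The fibers and slices used below are then projections of sets defined by $O(N)$ polynomials of bounded degree in $O(N)$ variables. Each has at most $C^N$ components.

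*Volume of the image.* Choose a generic linear functional $a$ on $\mathbb R^n$. For each open face $\sigma$ of $\mathcal Q$ of dimension at least $m$, let $\Sigma_\sigma$ consist of the points $y\in\sigma$ such that

$$D(\Phi|_\sigma)(y)^T\lambda=a|_\sigma\quad\text{for some }\lambda\in\mathbb R^m.$$

This is a projection of a generic fiber of a semialgebraic map from dimension $\dim\sigma+m$ to dimension $\dim\sigma$. Hence $\dim\Sigma_\sigma\le m$.

By Sard's theorem, almost every point of $\Phi(\mathcal Q)$ is a regular value on every face, and is not attained on faces of dimension less than $m$. The minimizer of $a$ on its fiber then belongs to some $\Sigma_\sigma$, by the Lagrange multiplier rule. The area formula gives

$$\operatorname{vol}\Phi(\mathcal Q)\le\sum_\sigma\int_{\Sigma_\sigma}|d\Phi_1\wedge\dots\wedge d\Phi_m|\le J_*\sum_\sigma\sum_{|I'|=m}\int\#\{y\in\Sigma_\sigma:y_{I'}=t\}\,dt.$$

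Almost every slice on the right is finite, and so has at most $C^N$ points. There are at most $3^n$ faces and $2^n$ sets $I'$, and $t$ ranges over a box of volume at most $C^N$. Therefore

$$\operatorname{vol}\Phi(\mathcal Q)\le C^NJ_*. \tag{21}$$

*Completion of the estimate.* The map $y\mapsto(\Phi(y),y_{I^c})$ has Jacobian $\pm J_I$. Points where $J_I\ne0$ are isolated in their fibers, so the map is at most $C^N$-to-one on them.

A ball of radius $C\varepsilon\sqrt N$ in $\mathbb R^k$ has volume at most $C^N\varepsilon^k$. By (21) and Fubini's theorem, the image of $\Omega$ under this map has volume at most $C^NJ_*\varepsilon^k$. The area formula yields

$$\operatorname{vol}\big(\Omega\cap\{|J_I|\ge\theta J_*\}\big)\le C^N\varepsilon^k/\theta.$$

Together with (20) and the choice $\theta=\varepsilon^{k/2}$, this proves (19).

Finally, there are at most $C^N$ patterns, and on each of them the density of $y$ is at most $C^N$. The probability of an error at most $\varepsilon\sqrt N$ is thus bounded by $o(1)+C^N\varepsilon^{\alpha\kappa N/2}$. For a small fixed $\varepsilon$, this tends to zero uniformly in $L$ and $\Gamma$. Hence (16) holds with $c=\varepsilon^2/2$. ∎
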